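\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[Noncommutative Kolmogorov inequalities]{A short proof of the Kolmogorov inequalities in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x_1,\ldots,x_n$ be successively independent, bounded, self-adjoint random variables of mean zero, not all zero, in a tracial noncommutative probability space $(\M,\tau)$. Let $e$ be Cuculescu's projection for the event that some partial sum $s_k$ exceeds $\lambda>0$ in modulus. By applying Pythagoras' theorem to two expansions of one stopped sum, we show that
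$$1-\frac{(\lambda+\max_k\|x_k\|)^2}{\sum_{k=1}^n\var(x_k)}\leq\tau(e)\leq\frac{\tau(s_n^2)}{\lambda^2}.$$
Talebi, Moslehian and Sadeghi obtained the lower bound when consecutive partial sums commute, and with an additional factor $2$ in general. The same stopped sum yields their Haj\'ek--R\'enyi inequality. We also show that the hypotheses of their Etemadi inequality force the variables to commute, which reduces it to the classical one.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Kolmogorov's inequalities estimate from both sides the probability that a random walk leaves an interval. If $X_1,\ldots,X_n$ are independent, have mean zero and satisfy $|X_k|\leq c$, and if their partial sums $S_k$ satisfy ${\rm Var}(S_n)>0$, then
\begin{equation}\label{classical}
1-\frac{(\lambda+c)^2}{{\rm Var}(S_n)}\leq\mathbb{P}\Big(\max_{1\leq k\leq n}|S_k|>\lambda\Big)\leq\frac{{\rm Var}(S_n)}{\lambda^2}\qquad(\lambda>0);
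\end{equation}
see \cite[Section 3.1]{G}. Batty \cite[Proposition 5.1]{BAT} extended the upper bound to von Neumann algebras. The main theorem of Talebi, Moslehian and Sadeghi \cite[Theorem 2.4 and Remark 2.5]{TMS} is a noncommutative version of both bounds, in which the event is replaced by a projection built by the method of Cuculescu \cite{C}. Their lower bound has $(\lambda+c)^2$ when consecutive partial sums commute and $2(\lambda+c)^2$ in general. The same paper gives versions of the inequalities of Haj\'ek and R\'enyi \cite{HR} and of Etemadi \cite{E}.

We fix some notation. Throughout, $\M$ is a von Neumann algebra with a normal faithful tracial state $\tau$. We write $\|\cdot\|$ for the operator norm and $L_p(\M)$ for the usual noncommutative $L_p$-spaces \cite{N}. In particular, $L_2(\M)$ is a Hilbert space with inner product $\tau(a^*b)$ and norm $\|\cdot\|_2$. For self-adjoint $x$, the spectral projection of a Borel set $B$ is $\one_B(x)$, and $\var(x)=\tau(x^2)-\tau(x)^2$. Given self-adjoint $x_1,x_2,\ldots$, we put $s_k=x_1+\cdots+x_k$, and we let $\M_k=W^*(x_1,\ldots,x_k)$ be the von Neumann algebra generated by the spectral projections of $x_1,\ldots,x_k$. By convention $s_0=0$ and $\M_0=\mathbb{C}1$. The sequence is \emph{successively independent} if, for every $k$,
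\begin{equation}\label{ind}
\tau(ab)=\tau(a)\tau(b)\qquad(a\in W^*(x_k),\ b\in\M_{k-1}).
\end{equation}
By density, \eqref{ind} remains valid when $a$ and $b$ lie in the $L_2$-spaces of these algebras, or when $a$ lies in the $L_1$-space and $b$ is bounded.

In this paper we give a short proof of the main theorem of \cite{TMS}, for the same projection, with the better constant and without the commutation hypothesis (Theorem \ref{Kol}). The argument of \cite{TMS} telescopes a chain of one-step estimates based on operator inequalities for $|s_{k-1}+x_k|^2$, and it treats the commuting case and the upper bound separately. Here both bounds are read off from a single equality, Lemma \ref{Wald}. The triangle inequality is needed only for the operator norm, and this is why both the commutation hypothesis and the factor $2$ disappear. The Haj\'ek--R\'enyi inequality follows from the same equality, and the Etemadi inequality is treated in Section 3. Neither is used in the proof of Theorem \ref{Kol}.

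The ingredients have known sources. Lemma \ref{Wald} is an operator form of Wald's second moment identity, and its one-step version is implicit in the computation in \cite{TMS}. Proving \eqref{classical} by stopping the walk is a textbook method; see \cite[Chapter 12]{W}. Stopping along a monotone family of projections goes back to Barnett and Lyons \cite{BL}; see also \cite[Section 2]{L}. Our contribution is to observe that, when Cuculescu's projections multiply the sums on one side only, the classical stopping proof of both bounds goes through without any loss.

\section{Noncommutative Kolmogorov type inequalities}

We begin with the identity on which this section rests.

\begin{lemma}\label{Wald}
Let $x_1,\ldots,x_n\in L_2(\M)$ be successively independent and self-adjoint with $\tau(x_k)=0$. Let $1=e_0\geq e_1\geq\cdots\geq e_n$ be projections with $e_k\in\M_k$, and put $p_k=e_{k-1}-e_k$. Then
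\begin{equation}\label{wald}
\sum_{k=1}^n\tau(e_{k-1})\var(x_k)=\|s_ne_n\|_2^2+\sum_{k=1}^n\|s_kp_k\|_2^2.
\end{equation}
In particular, taking all $e_k=1$, we have $\sum_{k=1}^n\var(x_k)=\tau(s_n^2)$.
\end{lemma}

\begin{proof}
Since $e_{k-1}=p_k+\cdots+p_n+e_n$, we have
\[
\sum_{k=1}^nx_ke_{k-1}=s_ne_n+\sum_{k=1}^ns_kp_k.
\]
The terms on the right are orthogonal in $L_2(\M)$, because $\tau((ap)^*bq)=\tau(a^*bqp)=0$ for projections $p,q$ with $qp=0$. The terms on the left are orthogonal too, because for $j<k$ independence gives
\[
\tau\big((x_je_{j-1})^*x_ke_{k-1}\big)=\tau(x_k)\,\tau(e_{k-1}e_{j-1}x_j)=0.
\]
Independence also gives $\|x_ke_{k-1}\|_2^2=\tau(x_k^2)\tau(e_{k-1})$. Now apply Pythagoras' theorem to both sides.
\end{proof}

We apply the lemma to Cuculescu's projections. For given levels $\lambda_k>0$, these are defined by
\begin{equation}\label{cuc}
e_0=1,\qquad p_k=\one_{(\lambda_k^2,\infty)}\big(e_{k-1}s_k^2e_{k-1}\big),\qquad e_k=e_{k-1}-p_k.
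\end{equation}
The support of $a_k=e_{k-1}s_k^2e_{k-1}$ lies under $e_{k-1}$. Hence $p_k\leq e_{k-1}$, and $e_k$ is a projection in $\M_k$ lying under both $e_{k-1}$ and $1-p_k$. By the spectral theorem, $e_ks_k^2e_k=e_ka_ke_k\leq\lambda_k^2e_k$ and $p_ks_k^2p_k=p_ka_kp_k\geq\lambda_k^2p_k$. Thus
\begin{equation}\label{prop}
\|s_ke_k\|\leq\lambda_k\qquad\text{and}\qquad\|s_kp_k\|_2^2\geq\lambda_k^2\,\tau(p_k).
\end{equation}
For classical random variables, $p_k$ is the indicator of the event that $k$ is the first index with $|S_k|>\lambda_k$.

The first consequence contains \cite[Theorem 2.2]{TMS}.

\begin{theorem}[Noncommutative Haj\'ek--R\'enyi inequality]\label{HRthm}
Let $x_1,x_2,\ldots\in L_2(\M)$ be successively independent and self-adjoint with $\tau(x_k)=0$. Let $\alpha_1\geq\alpha_2\geq\cdots>0$ and $\lambda>0$. Then there is a projection $p$ such that, for all $n$,
\[
\tau(p)\leq\frac{1}{\lambda^2}\sum_{k=1}^\infty\alpha_k^2\var(x_k),\qquad
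\big\|(1-p)\,\alpha_n|s_n|\,(1-p)\big\|\leq\|\alpha_ns_n(1-p)\|\leq\lambda.
\]
\end{theorem}

\begin{proof}
Use \eqref{cuc} with $\lambda_k=\lambda/\alpha_k$, and put $p=\sum_{k\geq1}p_k$. The norm estimates follow from \eqref{prop}, since $1-p\leq e_n$ and $\|\,|s_n|(1-p)\|=\|s_n(1-p)\|$. By Lemma \ref{Wald}, the numbers $w_n=\sum_{k\leq n}\big(\var(x_k)-\|s_kp_k\|_2^2\big)$ are nonnegative. Summation by parts gives
\[
\sum_{k=1}^n\alpha_k^2\big(\var(x_k)-\|s_kp_k\|_2^2\big)=\alpha_n^2w_n+\sum_{k=1}^{n-1}(\alpha_k^2-\alpha_{k+1}^2)w_k\geq0.
\]
By \eqref{prop}, it follows that $\lambda^2\sum_{k\leq n}\tau(p_k)\leq\sum_{k\leq n}\alpha_k^2\var(x_k)$. Let $n\to\infty$.
\end{proof}

We now come to the main result.

\begin{theorem}[Noncommutative Kolmogorov type inequality]\label{Kol}
Let $x_1,\ldots,x_n\in\M$ be successively independent and self-adjoint, not all zero, with $\tau(x_k)=0$. Let $\lambda>0$, and put $e=1-e_n$, where $e_n$ is given by \eqref{cuc} with all $\lambda_k=\lambda$. Then $\|s_k(1-e)\|\leq\lambda$ for $1\leq k\leq n$, and
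\begin{equation}\label{main}
1-\frac{(\lambda+\max_{1\leq k\leq n}\|x_k\|)^2}{\sum_{k=1}^n\var(x_k)}\leq\tau(e)\leq\frac{\tau(s_n^2)}{\lambda^2}.
\end{equation}
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{prop}, since $1-e\leq e_k$. Put $c=\max_k\|x_k\|$ and $V=\sum_k\var(x_k)=\tau(s_n^2)$, and let $W$ be the common value of the two sides of \eqref{wald}. The left side shows that
\[
(1-\tau(e))\,V\leq W\leq V.
\]
Since $p_k\leq e_{k-1}$, we have $\|s_kp_k\|\leq\|s_{k-1}e_{k-1}\|+\|x_k\|\leq\lambda+c$. Moreover $\sum_kp_k=e$, and $\|aq\|_2^2\leq\|aq\|^2\tau(q)$ for every $a\in\M$ and every projection $q$. Together with \eqref{prop}, the right side of \eqref{wald} therefore shows that
\[
\lambda^2\tau(e)\leq W\leq\lambda^2\tau(1-e)+(\lambda+c)^2\tau(e)\leq(\lambda+c)^2.
\]
Hence $(1-\tau(e))V\leq(\lambda+c)^2$ and $\lambda^2\tau(e)\leq V$, which is \eqref{main}.
\end{proof}

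\begin{remark}
The statement in \cite{TMS} asks only for some projection whose trace lies between the two bounds. Read literally, it is satisfied by $e=0$ if $V\leq\lambda^2$ and by $e=1$ otherwise. Its substance, which the applications in \cite{TMS} use, is that the bounds hold for the projection constructed in the proof. That projection is the $e$ of Theorem \ref{Kol}. For classical random variables it is the indicator of $\{\max_k|S_k|>\lambda\}$, so \eqref{main} becomes \eqref{classical}.
\end{remark}

\begin{remark}
In Theorem \ref{Kol} one cannot replace $(\lambda+c)^2$ by $K(\lambda+c)^2$ with an absolute constant $K<1$. In $M_2(\mathbb{C})^{\otimes n}$ with its normalized trace, take
\[
x_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes 1^{\otimes(n-k)}.
\]
These are successively independent, because $W^*(x_k)$ is spanned by $1$ and $x_k$, and $\tau(x_kb)=0$ whenever $b$ acts only on the first $k-1$ factors. They anticommute and $x_k^2=1$, so $s_k^2=k1$. For $\lambda=\sqrt n$ we get $e=0$, and the modified bound would give $K\geq n/(\sqrt n+1)^2$ for every $n$.
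\end{remark}

The two bounds together characterize the convergence of the series of variances.

\begin{corollary}\label{series}
Let $(x_k)_{k\geq1}$ be a successively independent sequence of self-adjoint elements of $\M$ with $\tau(x_k)=0$ and $c=\sup_k\|x_k\|<\infty$. Then $\sum_k\var(x_k)<\infty$ if and only if, for some constant level $\lambda>0$, the projections \eqref{cuc} satisfy $\bigwedge_ke_k\neq0$.
\end{corollary}

\begin{proof}
Put $q=\bigwedge_ke_k$ and $V_n=\sum_{k\leq n}\var(x_k)$. By Theorem \ref{Kol} we have $\tau(q)V_n\leq(\lambda+c)^2$, so $(V_n)$ is bounded if $q\neq0$. We also have $\tau(1-q)\leq\lambda^{-2}\sup_nV_n$, so $q\neq0$ if $\lambda^2>\sup_nV_n$.
\end{proof}

If $\sum_kx_k$ converges in norm, then any $\lambda>\sup_k\|s_k\|$ gives $e_k=1$ for all $k$. Thus Corollary \ref{series} includes \cite[Corollary 2.7]{TMS}.

\section{Noncommutative Etemadi inequality}

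The Etemadi inequality of \cite[Theorem 3.2]{TMS} assumes that every $s_k$ commutes with $s_n$. It also assumes \emph{weakly full independence}, which means that the trace factorizes between $W^*(x_1,\ldots,x_{j-1})$ and $W^*(x_j,\ldots,x_n)$ for $1<j\leq n$. (We include $j=n$, as in the proof in \cite{TMS} and in the definition in \cite{STM}.) This implies successive independence, so the following lemma applies. We write $[a,b]=ab-ba$.

\begin{lemma}\label{comm}
Let $x_1,\ldots,x_n\in\M$ be successively independent and self-adjoint. If $s_ks_n=s_ns_k$ for all $k$, then $x_1,\ldots,x_n$ commute with one another.
\end{lemma}

\begin{proof}
Fix $j\leq k$ and put $d=[s_j,s_k]\in\M_k$. From $[s_j,s_n]=0$ we get $d=-\sum_{l>k}[s_j,x_l]$. Since $[d^*,s_j]$ belongs to $\M_k$ and has trace zero,
\[
\tau(d^*d)=-\sum_{l>k}\tau\big([d^*,s_j]\,x_l\big)=-\sum_{l>k}\tau\big([d^*,s_j]\big)\,\tau(x_l)=0.
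\]
Thus $d=0$. So the partial sums commute, and hence so do their differences.
\end{proof}

\begin{theorem}[Etemadi inequality]
Under the hypotheses of Lemma \ref{comm}, let $\lambda>0$ and put
\[
p=\bigvee_{k=1}^n\one_{[3\lambda,\infty)}(|s_k|),\qquad t_k=\tau\big(\one_{[\lambda,\infty)}(|s_k|)\big).
\]
Then
\[
\tau(p)\leq2t_n+\max_{1\leq k\leq n}t_k\leq3\max_{1\leq k\leq n}t_k
\qquad\text{and}\qquad
\tau(1-p)\leq\tau\big(\one_{[0,3\lambda)}(|x_1|)\big).
\]
\end{theorem}

\begin{proof}
The last inequality holds because $p\geq\one_{[3\lambda,\infty)}(|x_1|)$. By Lemma \ref{comm}, the $x_k$ have a joint spectral measure $E$ on $\mathbb{R}^n$. Repeated use of \eqref{ind} shows that the coordinate functions $X_k$ are independent under $\mathbb{P}=\tau\circ E$. Their partial sums satisfy $\tau(p)=\mathbb{P}(\max_k|S_k|\geq3\lambda)$ and $t_k=\mathbb{P}(|S_k|\geq\lambda)$.

The rest is the classical argument for the inequality of \cite{E}. Let $A_k$ be the event that $k$ is the first index with $|S_k|\geq3\lambda$. On $A_k\cap\{|S_n|<\lambda\}$ we have $|S_n-S_k|>2\lambda$, and $S_n-S_k$ is independent of $A_k$. Hence
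\begin{align*}
\tau(p)&\leq t_n+\sum_{k=1}^n\mathbb{P}(A_k)\,\mathbb{P}(|S_n-S_k|>2\lambda)\\
&\leq t_n+\sum_{k=1}^n\mathbb{P}(A_k)(t_n+t_k)\leq2t_n+\max_{1\leq k\leq n}t_k.\qedhere
\end{align*}
\end{proof}

\begin{remark}
Noncommuting matrices with $s_ks_n=s_ns_k$ for all $k$ are exhibited in \cite[Remark 3.4]{TMS} and \cite[Remark 2.5]{STM}. They do not contradict Lemma \ref{comm}, because they are not successively independent. Indeed, in both examples $s_n$ is scalar and $x_1$ is not, whereas independence would give $\var(s_n)\geq\var(x_1)>0$.
\end{remark}

\end{document}
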